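# GPS-denied Navigation without an IMU Error Model: Nonlinear Observers with Minimax-Order Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of a navigation filter on $\mathbb{SE}_2(3)$ depends on how well it matches the errors of its inertial measurement unit (IMU), and in flight there is no ground truth with which to check the match. This paper determines the cost of knowing nothing about these errors. The motion is bounded, has $s\ge2$ bounded derivatives, and does not react to the landmark noise. Three non-collinear landmarks are measured at interval $\Delta$ (continuously if $\Delta=0$), with independent zero-mean white noises of unknown law and bounded intensity. The IMU errors are arbitrary. Given any $N$ causal estimators, an observer is constructed whose mean-square Euclidean error in attitude, position, and linear velocity, integrated over $[0,T]$, exceeds that of the best of them by
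$$O\big(T^{1/s}(\log N)^{1-1/s}+\Delta^{2s-2}T\big).$$
For $T\ge\log_2N$, no observer improves this order in the worst case. For Brownian IMU noise with unknown, bounded, time-varying covariance, the optimal order drops to $\log N$, gravity included. Finally, for $\Delta=0$, a single observer converges to the exact Bayes filter, as a probability law on $\mathbb{SE}_2(3)$, whenever the motion and the sensor outputs are jointly stationary.

## I. Introduction

A vehicle without GPS must recover its attitude, position, and linear velocity from an IMU and from landmarks. The stability of estimators for this task is well studied. The invariant extended Kalman filter is locally stable [1], hybrid observers are globally exponentially stable [2], and intermittent landmarks and unknown gravity can be accommodated [3]. See [4] for a recent account. Hashim [5] treats the IMU noise as Brownian with unknown time-varying covariance, adapts to a bound on that covariance, and estimates gravity. The guarantee stated there, for noise-free landmarks, is ultimate boundedness in the mean square.

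Boundedness does not say how close the error is to the best achievable one. Moreover, low-cost IMUs have biases, flicker noise, and errors that depend on the motion. The question behind [5] is therefore whether an observer that does not know its IMU can perform as well as one that does.

Existing adaptive methods do not settle this question. Filter banks [6] and covariance identification [7] were developed for correctly specified linear models. Learning has been used to tune filters against accurate reference measurements [8] and to adapt invariant filters [9]. The regret bound of [10] concerns the prediction of the outputs of a linear system. The closest theory is universal filtering [11], [12], which competes with a class of filters by estimating their losses without bias. There the signal is observed directly, through a known channel or in noise of known variance. In navigation, the pose is a nonlinear function of the measured signals, and velocity and gravity are never measured.

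This paper assumes a bounded smooth motion that does not react to the landmark noise, and three landmarks with independent zero-mean white noises. It proves the following.

1. For arbitrary IMU errors, the minimax excess error over the best of $N$ estimators has order $T^{1/s}(\log N)^{1-1/s}+\Delta^{2s-2}T$ for $T\ge\log_2N$ (Theorems 1 and 4).
2. For bounded Brownian IMU noise as in [5], the order is $\log N$, and gravity is included (Theorems 2 and 4).
3. With continuous landmark measurements, one observer learns the exact conditional law of the state in every stationary scenario (Theorem 3).

These statements hold at every noise level, and the competing error is matched with factor one. The main tool is a *label*: a noisy substitute for the ground truth, built from later measurements, whose noise is uncorrelated with every causal estimate.

Several ingredients are borrowed. Learning from noisy labels appears in [11]–[13]. The truncation in (6) is Smolyak's [14], and related truncations are used for nonlinear functionals in [15]. The weight update combines Bernstein aggregation [16], Catoni's influence function [17], and interleaving for delays [18]. The passage to all stationary laws follows the pattern of universal prediction [19]. To the author's knowledge, the navigation labels and the resulting sharp bounds are new. The results concern achievable accuracy, and no claim of low computational cost is made.

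Section II sets up the problem. Section III constructs the observers, Section IV proves the lower bounds, and Section V concludes.

## II. Problem Formulation

### A. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius, or Hilbert norm, with inner product $u\cdot u'$, and $[x]_\times y=x\times y$. An element $X\in\mathbb{SE}_2(3)$ is identified with $(R,P,V)\in\mathbb{SO}(3)\times\mathbb R^3\times\mathbb R^3\subset\mathbb R^{15}$. A filtration $(\mathcal F_t)$ is fixed, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For an integer $k\ge0$,
$$\langle u,u'\rangle_k=\int_k^{k+1}u\cdot u'\,dt,\qquad \|u\|_k^2=\langle u,u\rangle_k .$$
Horizons $T$ are positive integers. Constants $C$ depend only on the quantities $s,B,p_1,p_2,p_3$ introduced next.

### B. Measurements and Dynamics

The true motion obeys
$$\dot R=R[\Omega]_\times,\qquad \dot P=V,\qquad \dot V=Ra+g,\tag{1}$$
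where $g$ is a constant gravity vector. Let $\lambda$ be Lebesgue measure if $\Delta=0$, and let $\lambda=\Delta\sum_{l\ge1}\delta_{l\Delta}$ if $\Delta>0$. Landmarks $p_1,\dots,p_n$ give the integrated measurements
$$dY_i=y_i\,d\lambda+dN_i,\qquad y_i=R^\top(p_i-P).\tag{2}$$
The integrated gyroscope and accelerometer outputs are $Y_\Omega$ and $Y_a$. The whole record $Y=(Y_\Omega,Y_a,Y_1,\dots,Y_n)$ is adapted, is right-continuous with left limits, and starts at zero. It generates the filtration $(\mathcal Y_t)$.

**Assumption 1.** The landmarks $p_1,p_2,p_3$ are known and non-collinear.

**Assumption 2.** The whole motion and $g$ are $\mathcal F_0$-measurable. For a known integer $s\ge2$ and a known constant $B$, the quantities $g$ and $P$, and the derivatives of $R$ and $P$ of orders $1,\dots,s$, have norm at most $B$. The unit of time is such that $\Delta\le1/\max\{s,9\}$.

**Assumption 3.** Given $\mathcal F_0$, the noises $N_1,N_2,N_3$ are mutually independent centered processes, and their increments after $t$ are jointly independent of $\mathcal F_t$. For $t<t'$,
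$$\mathbb E_0\|N_i(t')-N_i(t)\|^2\le B\,\lambda((t,t']).$$

The landmark noise may thus be non-Gaussian, with an anisotropic covariance that depends on time and on the motion. The motion may be random, but feedback from the landmark noise to the motion is excluded. Nothing relates $Y_\Omega$ and $Y_a$ to $\Omega$ and $a$, and nothing is assumed about the noise of the other landmarks.

### C. Estimates, Error, and Labels

Let $x(t)$ be a function of $(X(t),g)$ with values in a separable Hilbert space and a known bound $\|x\|\le D$. A *reference* is any $(\mathcal Y_t)$-progressively measurable estimate $x_\nu$ of $x$. Examples are the estimators of [1]–[5] with any tuning, a neural network, or the exact Bayes filter of a hypothesized model. References are projected onto the ball of radius $D$, which cannot increase their errors.

**Definition 1.** The regret of an estimate $\hat x$ against $x_\nu$ is
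$$\mathrm{Reg}_\nu(T)=\mathbb E\int_0^T\big(\|\hat x-x\|^2-\|x_\nu-x\|^2\big)\,dt .$$

In Theorems 1 and 2, the attitude estimate is a $3\times3$ matrix that need not be a rotation. Corollary 1 and Theorem 3 give estimates on the group.

**Definition 2.** A $(b,v)$-label for $x$ is a measurable, locally integrable process $x^\sharp$ with two properties. First, $x^\sharp(t)$ is computed from the increments of $Y$ on $(t,t+1]$. Second, $x^\sharp=x+e+\xi$, where $\|e\|\le b$ and
$$\mathbb E_k\langle u,\xi\rangle_k=0,\qquad \mathbb E_k\langle u,\xi\rangle_k^2\le v\,\mathbb E_k\|u\|_k^2\tag{3}$$
for every $k$ and every bounded $(\mathcal F_t)$-progressively measurable $u$.

By the Cauchy–Schwarz inequality, (3) holds whenever
$$\mathbb E_t\,\xi(t)=0,\qquad \mathbb E_t\|\xi(t)\|^2\le v\qquad\text{for all }t.\tag{4}$$

The first lemma recovers the pose without multiplying any landmark measurement by itself. This is why the noise covariances are not needed.

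**Lemma 1.** There is a trilinear map $\Pi=(\Pi_R,\Pi_P)$, depending only on $p_1,p_2,p_3$, such that $(R,P)=\Pi(\bar y_1,\bar y_2,\bar y_3)$, where $\bar y_i=(1,y_i)\in\mathbb R^4$. The component $\Pi_R$ has degree at most two in $(y_1,y_2,y_3)$.

*Proof.* Put $d_1=p_2-p_1$, $d_2=p_3-p_1$, and $d_3=d_1\times d_2$. The matrix $H=[d_1,d_2,d_3]$ is invertible. Rotations preserve inner and cross products, so
$$R^\top H=[\,y_2-y_1,\ \ y_3-y_1,\ \ y_1\times y_2+y_2\times y_3+y_3\times y_1\,],$$
$$H^\top P=\begin{bmatrix}d_1\cdot p_3-(y_2-y_1)\cdot y_3\\ d_2\cdot p_2-(y_3-y_1)\cdot y_2\\ d_3\cdot p_1-\det[y_1,y_2,y_3]\end{bmatrix}.$$
Both right-hand sides are affine in each $y_i$ separately. ∎

Next, fit a polynomial to each landmark on a future window. Let $\phi(\tau)=(1,\tau,\dots,\tau^{s-1})^\top$, and take $h\in(0,1]$ with $h\ge s\Delta$. With $\phi$ evaluated at $(t'-t)/h$, set
$$G=\frac1h\int_{(t,t+h]}\phi\phi^\top\lambda(dt'),\qquad [c_0,\dots,c_{s-1}]=\frac1h\int_{(t,t+h]}dY_i(t')\,\phi^\top G^{-1}.$$
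The fitted value is $S_{i,h}(t)=c_0$, and the fitted slope is $S'_{i,h}(t)=c_1/h$.

**Lemma 2.** One has $\|G^{-1}\|\le C$ and, for $i=1,2,3$,
$$\begin{aligned}\|\mathbb E_0S_{i,h}-y_i\|&\le Ch^s,&\qquad \mathbb E_0\|S_{i,h}-\mathbb E_0S_{i,h}\|^2&\le Ch^{-1},\\ \|\mathbb E_0S'_{i,h}-\dot y_i\|&\le Ch^{s-1},&\qquad \mathbb E_0\|S'_{i,h}-\mathbb E_0S'_{i,h}\|^2&\le Ch^{-3}.\end{aligned}\tag{5}$$

*Proof.* For $\Delta=0$, $G$ is the positive definite Hilbert matrix. When $\Delta/h$ is below a small constant, $G$ is a Riemann sum close to that matrix. Otherwise the rescaled window contains $s$ uniformly separated nodes with weights bounded below, and the Vandermonde determinant bounds $G^{-1}$.

The fit reproduces polynomials of degree $s-1$. The function $y_i$ differs from its Taylor polynomial at $t$ by at most $Ch^s$ on the window, and $\lambda((t,t+h])\le2h$. This gives the bias bounds. The variance bounds follow from the orthogonality of the increments of $N_i$. ∎

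## III. Nonlinear Navigation Observer

Inserting the fits at a single scale into $\Pi$ would multiply three large noises. The label below avoids this by pairing fine scales of one landmark with coarse scales of the others. Define
$$A_{i,0}=(1,S_{i,1}),\qquad A_{i,l}=(0,\,S_{i,2^{-l}}-S_{i,2^{1-l}})\quad(l\ge1).$$
Define $A'_{i,l}$ in the same way from $S'$, always with first entry $0$. For $j=(j_1,j_2,j_3)\in\mathbb N_0^3$, let $|j|=j_1+j_2+j_3$. For an integer $J\ge0$ with $2^{-J}\ge s\Delta$, set
$$\begin{aligned}(R^\sharp,P^\sharp)&=\sum_{|j|\le J}\Pi(A_{1,j_1},A_{2,j_2},A_{3,j_3}),\\ V^\sharp&=\sum_{|j|\le J}\big[\Pi_P(A'_{1,j_1},A_{2,j_2},A_{3,j_3})+\Pi_P(A_{1,j_1},A'_{2,j_2},A_{3,j_3})\\&\hspace{5em}+\Pi_P(A_{1,j_1},A_{2,j_2},A'_{3,j_3})\big].\end{aligned}\tag{6}$$

**Lemma 3.** Under Assumptions 1–3, (6) is a $(b,v)$-label for $(R,P,V)$, and for each of its components, with $b=C2^{-(s-1)J}$ and $v=C4^J$.

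*Proof.* Write $j_*=\max_ij_i$. For $\alpha\in\{1/2,1\}$ and every $q\ge0$,
$$\sum_{|j|=q}2^{-\alpha(q-j_*)}\le3\Big(\sum_{l\ge0}2^{-\alpha l}\Big)^2\le C.\tag{7}$$

*Bias.* Let $\bar A_{i,l}=\mathbb E_0A_{i,l}$ and $\bar A'_{i,l}=\mathbb E_0A'_{i,l}$ for $l\le J$. Define the terms with $l=J+1$ as remainders, so that
$$\sum_{l\le J+1}\bar A_{i,l}=\bar y_i,\qquad \sum_{l\le J+1}\bar A'_{i,l}=(0,\dot y_i).$$
By (5), $\|\bar A_{i,l}\|\le C2^{-sl}$ and $\|\bar A'_{i,l}\|\le C2^{l-sl}$.

Independence of the three noises shows that $\mathbb E_0x^\sharp$ is (6) with every factor replaced by its mean. By Lemma 1 and the product rule, the true state is the same sum taken over all $j\in\{0,\dots,J+1\}^3$. Hence (7) gives
$$\|\mathbb E_0x^\sharp-x\|\le C\sum_{|j|>J}2^{j_*-s|j|}\le C\sum_{q>J}2^{-(s-1)q}\le C2^{-(s-1)J}.$$

*Noise.* Split each factor in (6) into its mean and its fluctuation. For each $j$, this contributes a bounded number of terms $\xi$ to $x^\sharp-\mathbb E_0x^\sharp$, each with a nonempty set $I\subset\{1,2,3\}$ of fluctuating factors. Independence and (5) give
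$$\mathbb E_t\,\xi(t)=0,\qquad \mathbb E_t\|\xi(t)\|^2\le C\,4^{j_*}\prod_{i\in I}2^{j_i}.$$
In particular, the first part of (3) holds.

Choose $i_0\in I$ with the largest $j_i$, and put $h_0=2^{1-j_{i_0}}$. Let $k\le t$ and $t'\ge t+h_0$. Condition on $\mathcal F_{t'}$ and on the entire noises of the two landmarks other than $i_0$. This determines $u(t)$, $u(t')$, $\xi(t)$, and all factors of $\xi(t')$ except factor $i_0$, which remains centered. Therefore
$$\mathbb E_k\big[(u\cdot\xi)(t)\,(u\cdot\xi)(t')\big]=0.$$
Applying $2|ab|\le a^2+b^2$ on the remaining strip $|t-t'|<h_0$ yields
$$\mathbb E_k\langle u,\xi\rangle_k^2\le2h_0\int_k^{k+1}\mathbb E_k(u\cdot\xi)^2dt\le C\,4^{j_*}2^{|j|-j_*}\,\mathbb E_k\|u\|_k^2,$$
because $\sum_{i\in I}j_i-j_{i_0}\le|j|-j_*$. By Minkowski's inequality and (7), the sum of all terms satisfies (3) with
$$\sqrt v\le C\sum_{|j|\le J}2^{|j|}\,2^{-(|j|-j_*)/2}\le C2^J.\qquad∎$$

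The observer is a weighted average of the references, and the IMU enters its output through them. The label is used only to revise the weights, so the estimate itself has no delay.

> **Algorithm 1: Observer driven by a label**
>
> **Initialization.** Take countably many references $x_\nu$, weights $\pi_\nu>0$ with sum one, and a $(b,v)$-label $x^\sharp$. Set $L=5D+2b+2\sqrt v$, $\eta=1/(2L^2)$, and $w_{0,\nu}=w_{1,\nu}=\pi_\nu$.
>
> **For** $k=0,1,2,\dots$
>
> 1. On $[k,k+1)$, output $\hat x=\sum_\nu w_{k,\nu}x_\nu$ and record $u_\nu=x_\nu-\hat x$.
> 2. At time $k+2$, compute $z_\nu=\eta\big(2\langle u_\nu,x^\sharp-\hat x\rangle_k-\tfrac12\|u_\nu\|_k^2\big)$.
> 3. Set $w_{k+2,\nu}=w_{k,\nu}(1+z_\nu+z_\nu^2/2)/Z_k$, where $Z_k$ normalizes the sum to one.

**Lemma 4.** For all $\nu$ and $T$, Algorithm 1 satisfies
$$\mathrm{Reg}_\nu(T)\le4L^2\log(1/\pi_\nu)+4b^2T.$$

*Proof.* One has
$$z_\nu/\eta=\langle u_\nu,\,2(x+e-\hat x)-u_\nu/2\rangle_k+2\langle u_\nu,\xi\rangle_k.$$
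The first term is at most $(5D+2b)\|u_\nu\|_k$ in absolute value. Thus (3) gives
$$\tfrac12\mathbb E_kz_\nu^2\le\tfrac12\eta^2L^2\,\mathbb E_k\|u_\nu\|_k^2=\tfrac\eta4\,\mathbb E_k\|u_\nu\|_k^2.\tag{8}$$
The weights $w_{k,\nu}$ are $\mathcal F_k$-measurable and $\sum_\nu w_{k,\nu}u_\nu=0$, so
$$\sum_\nu w_{k,\nu}z_\nu=-\tfrac\eta2\sum_\nu w_{k,\nu}\|u_\nu\|_k^2.$$
Together with (8), this shows $\mathbb E_kZ_k\le1$. Since $Z_k\ge1/2$, its logarithm is integrable, and $\mathbb E_k\log Z_k\le0$.

For real $z$, the identity $(1+z+z^2/2)(1-z+z^2/2)=1+z^4/4$ implies $\log(1+z+z^2/2)\ge z-z^2/2$. Consequently,
$$\begin{aligned}\mathbb E_k\log\frac{w_{k+2,\nu}}{w_{k,\nu}}&\ge\eta\,\mathbb E_k\big[2\langle u_\nu,x-\hat x\rangle_k-\tfrac34\|u_\nu\|_k^2-2b\|u_\nu\|_k\big]\\&\ge\eta\,\mathbb E_k\big[2\langle u_\nu,x-\hat x\rangle_k-\|u_\nu\|_k^2-4b^2\big]\\&=\eta\,\mathbb E_k\big[\|\hat x-x\|_k^2-\|x_\nu-x\|_k^2-4b^2\big].\end{aligned}$$
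Take expectations and sum over $k<T$. The left side telescopes to at most $2\log(1/\pi_\nu)$. ∎

To avoid knowledge of $T$, restart the weights on each *epoch* $[2^m-1,2^{m+1}-1)$, $m\ge0$. Fix a design parameter $\ell>0$. In epoch $m$, use (6) with the largest $J\ge0$ such that
$$2^J\le\min\{(2^m/\ell)^{1/(2s)},\ 1/(s\Delta)\},\tag{9}$$
and with $J=0$ if $2^m<\ell$.

**Theorem 1.** Let Assumptions 1–3 hold, with arbitrary IMU outputs. Let $x$ be $R$, $P$, $V$, or the triple $(R,P,V)$. For every reference $\nu$ and every $T$, the observer above satisfies
$$\mathrm{Reg}_\nu(T)\le C\Big[(T/\ell)^{1/s}\big(\ell+\log(1/\pi_\nu)\big)+\Delta^{2s-2}T\Big].$$
In particular, for $N\ge2$ references, $\pi_\nu=1/N$, and $\ell=\log N$,
$$\max_\nu\mathrm{Reg}_\nu(T)\le C\big[T^{1/s}(\log N)^{1-1/s}+\Delta^{2s-2}T\big].\tag{10}$$

*Proof.* An epoch with $2^m<\ell$ contributes at most $4D^22^m\le4D^2\ell\,(2^m/\ell)^{1/s}$. By Lemmas 3 and 4, any other epoch, complete or not, contributes at most
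$$C4^J\log(1/\pi_\nu)+C2^m4^{-(s-1)J}.$$
By (9) and the maximality of $J$, this is at most
$$C(2^m/\ell)^{1/s}\big(\ell+\log(1/\pi_\nu)\big)+C\Delta^{2s-2}2^m.$$
Summing over the epochs with $2^m\le T$ proves the claim. ∎

**Corollary 1.** Let Assumptions 1–3 hold with $\Delta=0$. Take as references the conditional means of countably many models, and suppose that model $\nu$ is the true one. Then, with $\ell=1$,
$$\frac1T\int_0^T\mathbb E\big\|\hat x-\mathbb E[x\mid\mathcal Y_t]\big\|^2dt\le C\,\frac{1+\log(1/\pi_\nu)}{T^{1-1/s}}.$$
Moreover, a rotation $\hat U$ nearest to $\hat R$ asymptotically attains the least time-averaged mean-square error among all causal $\mathbb{SO}(3)$-valued estimates.

*Proof.* By orthogonality of the conditional mean, the left side equals $\mathrm{Reg}_\nu(T)/T$. Let $\bar R=\mathbb E[R\mid\mathcal Y_t]$. The conditional risk of a rotation $U$ is $6-2U\cdot\bar R$. If $U^*$ minimizes it, the excess risk of $\hat U$ is
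$$2(U^*-\hat U)\cdot\bar R\le2(U^*-\hat U)\cdot(\bar R-\hat R)\le6\|\bar R-\hat R\|.$$
Its time average tends to zero in the mean. ∎

The models in Corollary 1 need not be stationary. They may contain random-walk biases, flicker noise, and sensor faults.

### A. Observer with Unknown Gravity

Under arbitrary IMU errors, $g$ is not identifiable, since it can be changed while $R$, $P$, and $Y$ are kept fixed. Consider instead Brownian IMU noise as in [5]:
$$dY_\Omega=\Omega\,dt+\mathcal Q_\Omega\,d\beta_\Omega,\qquad dY_a=a\,dt+\mathcal Q_a\,d\beta_a.\tag{11}$$
Here $\beta_\Omega,\beta_a$ are $(\mathcal F_t)$-Brownian motions, possibly correlated. The matrices $\mathcal Q_\Omega,\mathcal Q_a$ are unknown and predictable, with norm at most $B$. In this model the whole state has an exactly unbiased label, even between camera frames.

**Theorem 2.** Let Assumptions 1–3 and (11) hold. Let $x$ be $R$, $P$, $V$, $g$, or the quadruple. There is a $(0,C)$-label for $x$ that uses no noise covariance. With this label and without restarts, Algorithm 1 satisfies
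$$\sup_T\mathrm{Reg}_\nu(T)\le C\log(1/\pi_\nu)\qquad\text{for every }\nu.$$

*Proof.* Fix $t$, and let $\tau\in[0,1]$ be the time elapsed since $t$.

*Noise-free data.* Preintegrate the IMU:
$$d\Gamma=\Gamma[dY_\Omega]_\times,\qquad d\upsilon=\Gamma\,dY_a,\qquad d\varpi=\upsilon\,d\tau,$$
starting from $(\mathbf I_3,0,0)$. As in closed-form visual-inertial initialization [20], (1) gives
$$\Gamma(\tau)y_i(t+\tau)+\varpi(\tau)=y_i(t)-\tau(R^\top V)(t)-\tfrac{\tau^2}2(R^\top g)(t).\tag{12}$$
For $l=1,2,3$, accumulate the moments
$$\int\tau^r(\Gamma\,dY_i+\varpi\,d\lambda),\qquad r=0,1,2,\quad i=1,2,3,$$
over the $l$th third of $(t,t+1]$. Let $\zeta_l(\tau)$ collect the constant $1$, the entries of $\Gamma,\upsilon,\varpi$, and these running moments.

Since $\Delta\le1/9$, the Gram matrix of $1,\tau,\tau^2$ on each third has a bounded inverse, as in Lemma 2. Thus (12) shows that
$$\chi=(1,y_1,y_2,y_3,R^\top V,R^\top g)(t)$$
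is a known, uniformly bounded linear function of $\zeta_l(1)$, for each $l$.

By Lemma 1 and the identities $V=R(R^\top V)$ and $g=R(R^\top g)$, the quantity $x(t)$ is a polynomial of degree at most three in $\chi$. It is therefore linear in $\chi\otimes\chi\otimes\chi$. Hence
$$x(t)=K\zeta(1),\qquad \zeta=\zeta_1\otimes\zeta_2\otimes\zeta_3,$$
for a known matrix $K$ with $\|K\|\le C$.

Let $W_\alpha$ run through time, the distribution function of $\lambda$, and the components of $Y_\Omega,Y_a,Y_1,Y_2,Y_3$. Each $\zeta_l$ solves a linear equation driven by $W$, and at most one $\zeta_l$ jumps at any time. The product rule therefore gives
$$d\zeta=\sum_\alpha M_\alpha(\tau)\,\zeta(\tau-)\,dW_\alpha(t+\tau),\tag{13}$$
with known bounded matrices $M_\alpha$ and a known initial value.

*Noisy data.* Solve the single linear equation (13) in the Itô sense with the actual measurements, in a version jointly measurable in $t$. Set $x^\sharp(t)=K\zeta(1)$. Note that the tensor product is formed before the noise is inserted, since a product of three noisy solutions would in general be biased.

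Write $W=\bar W+\tilde W$. The noise-free part $\bar W$ is $\mathcal F_0$-measurable, and $\tilde W$ is a martingale. The variation of $\bar W$ and the predictable quadratic variation of $\tilde W$ are both dominated by $C(d\tau+d\lambda)$. The inequalities of Doob and Gronwall give $\mathbb E_t\sup_\tau\|\zeta(\tau)\|^2\le C$.

The integrals against $\tilde W$ consequently have zero conditional mean, so $\mathbb E_t\zeta$ solves (13) driven by $\bar W$. By uniqueness, $\mathbb E_tx^\sharp(t)=x(t)$. Thus (4) holds with $v=C$, and Lemma 4 applies with $b=0$. ∎

Gravity remains learnable for colored accelerometer noise of unknown spectrum, whatever the gyroscope does.

**Proposition 1.** Let Assumptions 1–3 hold with $\Delta=0$. Suppose that, given $\mathcal F_0$, the noise $N_a=Y_a-\int a\,dt$ is independent of $(N_1,N_2,N_3)$. Suppose also that, for some $\gamma\in[0,1)$,
$$\mathbb E_0\Big|\int f\cdot dN_a\Big|^2\le B\,r^\gamma\int\|f\|^2dt$$
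for every step function $f$ supported in an interval of length $r\ge1$. Then an estimate that does not use $\gamma$ satisfies
$$\mathbb E\|\hat g(T)-g\|^2\le C(T^{-1/2}+T^{\gamma-1}).$$

*Proof.* Divide $[0,T]$ into $\lceil T^{5/4}\rceil$ intervals of equal length $h$. On interval $l$, let $R_l$ be $\Pi_R$ evaluated at the averaged landmark measurements, and let $a_l$ be the increment of $Y_a$. Set
$$\hat g=-\frac1T\sum_lR_la_l.$$
By independence, $\mathbb E_0R_l=R+O(h)$ on the interval. Since $\Pi_R$ has degree at most two, the variance of $R_l$ is at most $Ch^{-2}$.

By (1), $-T^{-1}\int_0^TRa\,dt=g+O(1/T)$. Hence $\mathbb E_0R_l$, paired with the noise-free part of $a_l$, gives $g+O(h+1/T)$. Paired with the noise, it gives a term of mean square at most $CT^{\gamma-1}$.

The remaining terms $(R_l-\mathbb E_0R_l)a_l$ are orthogonal, and each has mean square at most $Ch^{-2}\cdot h$. They contribute at most $C/(Th^2)$. Finally, $h$ has order $T^{-1/4}$. ∎

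### B. Observer for the Conditional Law

Corollary 1 needs a list that contains the true model. In the stationary case no list is needed, and the entire optimal filter can be learned. Let
$$\mathbb K=\{X\in\mathbb{SE}_2(3):\|P\|\le B,\ \|V\|\le B\},$$
and let $\mu_t^*$ be the conditional law of $X(t)$ given $\mathcal Y_t$. Call a scenario *stationary* if the law of $\big(X(t+\cdot),\,Y(t+\cdot)-Y(t)\big)$ does not depend on $t$. No ergodicity, mixing, or Markov property is required.

**Theorem 3.** Let $\Delta=0$. There is a causal observer, depending only on the landmarks and on $B$, whose output $\mu_t$ is a probability measure on $\mathbb K$ with the following property. In every stationary scenario satisfying Assumptions 1–3,
$$\lim_{t\to\infty}\mathbb E\,\mathcal W_1(\mu_t,\mu_t^*)=0,$$
where $\mathcal W_1$ is the Wasserstein distance. For any continuous loss on $\mathbb K\times\mathbb K$, a measurable minimizer of the expected loss under $\mu_t$ has a risk whose excess over the Bayes risk tends to zero.

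*Proof.* Take $s=2$. For a word $\alpha=(\alpha_1,\dots,\alpha_d)$ in the 15 coordinates, let
$$\Phi_\alpha(X)=X_{\alpha_1}\cdots X_{\alpha_d}/d!.$$
The map $\Phi:\mathbb K\to\ell^2$ is bounded and continuous. Put $\Phi(\mu)=\int\Phi\,d\mu$. Polynomials are dense in $C(\mathbb K)$, so $\mu\mapsto\Phi(\mu)$ is a continuous injection of the compact space of probability measures on $\mathbb K$. Its inverse is therefore uniformly continuous.

*Step 1: labels for $\Phi(X)$.* Fix an integer $q\ge1$ and let $h=q^{-2}$. Insert $S_{i,h}$ and $S'_{i,h}$ into $\Pi$ and into the product rule for $\Pi_P$, and call the result $X^h(t)$. By Lemma 2 and independence, its conditional mean is $X(t)+O(h)$, and its second moment is bounded in terms of $h$. Define
$$\Phi^\sharp_\alpha(t)=\frac1{d!}\prod_{l=1}^dX^h_{\alpha_l}\big(t+(l-1)h\big)\quad\text{for }d\le q,$$
and $\Phi_\alpha^\sharp=0$ for $d>q$.

The factors use disjoint windows, so they are independent given $\mathcal F_t$. Since $X$ is Lipschitz, the mean of each factor is within $C/q$ of $X_{\alpha_l}(t)$. The squared bias is thus at most
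$$\sum_{d\le q}15^d\Big(\frac{d\,C^d}{q\,d!}\Big)^2+\sum_{d>q}15^d\Big(\frac{C^d}{d!}\Big)^2.$$
By (4), $\Phi^\sharp$ is a $(b_q,v_q)$-label with $b_q\to0$ and $v_q<\infty$, uniformly over scenarios.

*Step 2: references.* Fix a countable dense set of probability measures on $\mathbb K$. Consider all rules of the following form. Read finitely many increments $Y(t)-Y(t-r)$ with rational $r$. Locate the resulting vector in a finite partition generated by rational boxes. Output a measure from the fixed set, determined by the cell. Until enough data are available, output a fixed measure. These rules form a countable family.

Let
$$E(t)=\mathbb E\|\Phi(\mu_t^*)-\Phi(X(t))\|^2.$$
By stationarity, using only the last $t_0$ time units of data gives the error $E(t_0)$. Hence $E(t)$ decreases to a limit $E_\infty$.

Given $\varepsilon>0$, choose an integer $t_0$ with $E(t_0)\le E_\infty+\varepsilon$. An increasing sequence of the partitions above generates $\mathcal Y_{t_0}$. By martingale convergence and density, some rule has error at most $E_\infty+2\varepsilon$ at time $t_0$. By stationarity, it has the same error at all later times.

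*Step 3: aggregation.* Run Algorithm 1 for $x=\Phi(X)$ on this family, with any positive weights $\pi_\nu$. In epoch $m$, choose $q=q(m)\to\infty$ so slowly that $v_{q(m)}=o(2^m)$. The output is $\Phi(\hat\mu_t)$, where $\hat\mu_t$ is the corresponding mixture of measures. Lemma 4 gives regret $o(T)$ against each rule, so
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\|\Phi(\hat\mu_r)-\Phi(X(r))\|^2dr\le E_\infty.\tag{14}$$

*Step 4: removal of the time average.* Let $\hat\mu_{t,r}$ be the output at time $t$ of this procedure when it is started at time $t-r$ and uses only later increments. Set
$$\mu_t=\frac1t\int_0^t\hat\mu_{t,r}\,dr.$$
Convexity, stationarity, and (14) give $\mathbb E\|\Phi(\mu_t)-\Phi(X(t))\|^2\le E_\infty+o(1)$. By orthogonality,
$$\mathbb E\|\Phi(\mu_t)-\Phi(\mu_t^*)\|^2\le E_\infty+o(1)-E(t)\le o(1).$$
Uniform continuity of the inverse of $\Phi$ proves the first claim.

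For a continuous loss $\mathcal L$, the conditional excess risk is at most
$$2\sup_{U\in\mathbb K}\Big|\int\mathcal L(U,\cdot)\,d(\mu_t-\mu_t^*)\Big|.$$
This quantity is bounded. By compactness, it tends to zero uniformly as $\mathcal W_1(\mu_t,\mu_t^*)\to0$. The second claim follows. ∎

## IV. Optimality Results

The hardest scenario is a small, fast vibration. The accelerometer registers it with an unknown sign, and the landmarks barely see it.

**Theorem 4.** Let Assumption 1 hold. Let all $n$ landmark noises be independent and Gaussian, with covariance $\rho^2\mathbf I_3\,d\lambda$ and $0<3\rho^2\le B$. Let $N\ge2$ and $T\ge\log_2N$.

1. There are $N$ models satisfying Assumptions 2 and 3 that share one known law of motion and differ only in the accelerometer. The Bayes filter of each model has zero error in that model. Yet every estimator, even a noncausal one, satisfies in at least one of the models
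$$\mathbb E\int_0^T\|\hat V-V\|^2dt\ge c\big[T^{1/s}(\log N)^{1-1/s}+\Delta^{2s-2}T\big].$$
2. Under (11), with mutually independent noises and $\mathcal Q_\Omega=\mathcal Q_a=\sigma\mathbf I_3\ne0$, there are $N$ references such that every estimator has velocity regret at least $c\log N$ against one of them on some admissible motion.

The constant $c>0$ depends only on $s,B,n,\rho$ and, in part 2, on $\sigma$. Hence (10) and Theorem 2 have the optimal order, both for the velocity and for the full state.

*Proof.* Fix a nonzero $\psi\in C_c^\infty(0,1)$ whose derivatives of orders $0,\dots,s$ are bounded by one. Let $m=\lfloor\log_2N\rfloor$, and divide $[0,T]$ into $m$ equal segments. Divide each segment into $\lceil(T/m)^{1+1/(2s)}\rceil$ cells of equal length $h$, so that
$$\tfrac12(m/T)^{1/(2s)}\le h\le(m/T)^{1/(2s)}\le1.$$
On each cell $[t_0,t_0+h]$ of segment $i$, let
$$f_i(t)=Bh^s\,\psi\big((t-t_0)/h\big)\,(1,0,0)^\top,$$
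and let $f_i=0$ elsewhere. Take $R=\mathbf I_3$, a known $g$, and $P=\sum_i\epsilon_if_i$, where the $\epsilon_i$ are independent uniform signs. Assumption 2 holds.

For $\theta\in\{-1,1\}^m$, model $\theta$ has
$$Y_\Omega=0,\qquad dY_a=\Big(\sum_i\theta_i\epsilon_i\ddot f_i-g\Big)dt.$$
Repeat models if $2^m<N$. Knowing $\theta$, one recovers $V$ and $P$ exactly by causal integration.

Now draw $\theta$ uniformly. The IMU record is then independent of $\epsilon$. Condition on that record and on all signs except $\epsilon_i$. The two remaining laws $\mathbb P_\pm$ of the landmark data have Kullback–Leibler divergence
$$\mathrm{KL}=\frac{2n}{\rho^2}\int\|f_i\|^2d\lambda\le\frac{2n}{\rho^2}B^2h^{2s}\,\frac{2T}m\le\frac{4nB^2}{\rho^2}.$$
The Bretagnolle–Huber inequality [21, Lemma 2.6] states that $\int\min(d\mathbb P_+,d\mathbb P_-)\ge\frac12e^{-\mathrm{KL}}$. Also,
$$\|\hat V-\dot f_i\|^2+\|\hat V+\dot f_i\|^2\ge2\|\dot f_i\|^2.$$
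The average error on segment $i$ is therefore at least
$$\tfrac12e^{-\mathrm{KL}}\int\|\dot f_i\|^2dt\ge c\,h^{2s-2}\,\frac Tm\ge c\,(T/m)^{1/s},$$
where $c$ may change from one occurrence to the next. Summing over $i$ gives $cT^{1/s}m^{1-1/s}$ on average over $\theta$, and hence for some $\theta$.

If $\Delta>0$, repeat the construction with one segment, using as cells the complete frame intervals in $[0,T]$. They cover at least half of $[0,T]$. The function $f_1$ vanishes at every frame, so $\mathrm{KL}=0$ and the error is at least $c\Delta^{2s-2}T$. Choosing the construction with the larger bound proves part 1.

For part 2, let $f_i$ be a single bump with $h=1$ on $[i-1,i]$, for $i\le m$. Take the $2^m$ possible trajectories as references, so that one of them is always exact. Flipping one sign changes the law of the data by a divergence of at most $4nB^2/\rho^2+2B^2/\sigma^2$. The same argument gives an error of at least $cm$ for some choice of signs. ∎

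## V. Conclusion

For smooth bounded motions that do not react to the landmark noise, three landmarks with independent white noises can replace both an IMU error model and a ground-truth system. The minimax cost of not knowing which of $N$ estimators suits the IMU has order $T^{1/s}(\log N)^{1-1/s}+\Delta^{2s-2}T$. It falls to $\log N$, gravity included, when the IMU noise is Brownian. With continuous landmark measurements and stationary operation, the exact nonlinear filter can be learned during flight. Feedback from the landmark noise to the motion, temporally correlated landmark noise, and efficient implementation for large families of references are not treated here.
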